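# On the Optimality of Graph Attention with Edge Features, and Planted Cliques in the Undirected Broadcast Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph attention separates intra- from inter-edges when the edge features are clean, and it fails to do so when they are noisy. We ask whether any other architecture can do better. We allow every node, in every layer, to compute an arbitrary function of its incident edge features and of the states of all nodes. Only the size of the states is limited.

For a contextual stochastic block model with many small communities and degree $d$, we find a sharp threshold at $\|\nu\|^2=\frac12\zeta^2\log d$. Here $\pm\nu$ are the means of the edge features and $\zeta$ is their standard deviation. Above the threshold, one attention layer classifies almost all nodes. Below it, no network whose states total a small power of $d$ bits per node beats a classifier that ignores the graph.

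The main step is a lower bound for the broadcast congested clique in which both endpoints see every edge. It shows that detecting a planted $k$-clique in an undirected random graph takes $\Omega(\sqrt n/k^8)$ bits of broadcast per node. Chen and Grossman proved a lower bound for directed graphs and asked for the undirected case. Our bound answers their question, with polynomially many rounds, for $k\le n^{1/16-\varepsilon}$.

## 1 Introduction

In many graph datasets an edge comes with evidence about whether it should be trusted. Two records have a similarity score, or two accounts have a transaction history. Graph attention [15] turns such evidence into weights, so that a node can average over the neighbors that resemble it.

A single edge may carry little evidence while a group of edges carries a lot. Ten nodes that are all moderately similar to one another are unlikely to be a coincidence. Depth, global attention and richer aggregation rules might be expected to find such groups. We study whether they can.

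### 1.1 Motivation and goals

Fountoulakis, He, Lattanzi, Perozzi, Tsitsulin and Yang [8] analyzed one attention layer on the contextual stochastic block model (CSBM) with Gaussian edge features. They showed that attention isolates the intra-edges if $\|\nu\|/\zeta$ is much larger than $\sqrt{\log n}$. If $\|\nu\|/\zeta$ is bounded, most attention coefficients are uniform up to a constant.

This leaves two questions. Where does the transition occur? Is the failure a weakness of one attention layer, or of graph networks in general?

The second question meets an obstacle that comes with edge features: each feature is an input of two nodes. Nodes with shared inputs can make their messages cancel [1], and they can use a shared edge as a secret key. Standard communication lower bounds need independent inputs. For this reason the planted clique lower bound of Chen and Grossman [6] is for directed graphs. Our goal is to remove this obstacle, and then to answer both questions for small communities.

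### 1.2 Contributions

The *capacity* of a network is the total number of bits in the states of one node, over all layers. Write $\lambda=2\|\nu\|^2/\zeta^2$ for the strength of the edge features.

1. *A lower bound with shared edge features.* Plant a community of $k$ nodes whose pairs have likelihood ratio at most $M$. A network of capacity $B$ detects it with advantage at most $10k^4(MB^2/n)^{1/4}$. There is no restriction on how a node combines its edges.
2. *Undirected planted clique.* Detection in the broadcast congested clique takes $\Omega(\sqrt n/k^8)$ bits per node.
3. *Classification for clean edge features.* If $\lambda\ge(1+\varepsilon)\log d$, one attention layer classifies almost all nodes.
4. *Failure of every network for noisy edge features.* If $\lambda\le(1-\varepsilon)\log d$, no network of capacity $d^{\varepsilon/5}$ gains from the graph. Yet a polynomial-time algorithm succeeds as soon as $\lambda\ge\varepsilon\log d$.

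## 2 Relevant Work

Besides [8], the benefits and limits of attention on the CSBM are studied in [9, 11]. Those results concern specific attention layers. The architecture in [4] is optimal among local classifiers on sparse graphs. Our lower bound also covers networks with global interactions.

Loukas [10] obtained depth and width lower bounds for graph networks from distributed computing. In the broadcast congested clique, Drucker, Kuhn and Oshman [7] proved polynomial lower bounds for detecting cliques. Both works reduce from two-party problems on specially built graphs. Such reductions do not apply to a planted clique with $k\gg\log n$, because one of the two parties would see a large part of it. Assadi, Kol and Zhang [2] handle shared edges by round elimination. They obtain $\Omega(\log\log n)$ rounds for maximal independent set on a recursively built distribution.

The closest work is by Chen and Grossman [6]. They prove a broadcast lower bound for planted cliques of size $n^{1/4-\varepsilon}$ in directed graphs, where the rows of the input are independent given the clique. In their Section 9 they ask for the undirected case. Rashtchian et al. [14] study planted cliques when the edges are divided among players, rather than given to their endpoints. We know of no earlier lower bound for planted clique in the undirected broadcast model.

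Three ingredients of our proof have earlier sources. The principle that a few bits about a row cannot notice a randomly placed entry is central in [6]. Conditioning on part of the input to separate the players goes back to [3]. Moving between distributions by a sequence of Metropolis steps resembles annealed importance sampling [13]. The new part is a system of unbalanced blocks of helper nodes, in which the planted nodes can change their edges almost independently.

## 3 Preliminaries

Logarithms are natural, and $\Phi$ is the standard normal distribution function.

### 3.1 The contextual stochastic block model with many communities

The $n$ nodes draw community indices independently from a common distribution, which may depend on $n$. Each community receives an independent uniform class in $\{\pm1\}$. Node $i$ has the class $y_i$ of its community and a feature $x_i\sim N(y_i\mu,\sigma^2I)$.

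Each unordered pair has an entry $E_{ij}=E_{ji}$.

- A pair inside a community is an *intra-edge* with probability $p$, and then $E_{ij}\sim N(\nu,\zeta^2I)$.
- Any other pair is an *inter-edge* with probability $q$, and then $E_{ij}\sim N(-\nu,\zeta^2I)$.
- A non-edge has $E_{ij}=\varnothing$.

All features and entries are independent given the communities and classes. The *row* of node $i$ is $E_i=(E_{ij})_{j\ne i}$.

The *accuracy* of a classifier is the expected fraction of nodes that it labels correctly. Using only a node's own feature, the best accuracy is $\Phi(\|\mu\|/\sigma)$.

### 3.2 Assumptions

We fix $p\in(0,1]$ and $\|\mu\|/\sigma>0$. We assume $q\le p$ and $d:=nq\to\infty$. The communities satisfy three conditions.

1. The size of the community of a given node tends to infinity in probability.
2. With high probability, every community has at most $d^{o(1)}$ nodes.
3. A given node is a *singleton*, that is, alone in its community, with probability $d^{-o(1)}$.

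For example, take $n/\kappa$ equally likely communities, with $1\ll\kappa\ll\log d$ and $d$ larger than every power of $\log n$. Larger communities are allowed if a $d^{-o(1)}$ fraction of the nodes are outliers. These assumptions are used only in Theorems 1 and 4.

### 3.3 Graph attention and general networks

As in [8], a graph attention layer outputs the sign of $\sum_{j\in N_i}\gamma_{ij}w^Tx_j$, where $N_i$ is the set of neighbors of $i$ and
$$\gamma_{ij}=\frac{\exp\Psi(E_{ij})}{\sum_{l\in N_i}\exp\Psi(E_{il})}.$$

A *network of capacity $B\ge1$* works in layers. In each layer, node $i$ computes a state with a prescribed number of bits. The state is an arbitrary measurable function of

- the row $E_i$,
- the features of all nodes,
- all earlier states of all nodes, and
- a shared random seed.

The function may depend on the node and the layer. The states of each node, including its output, total at most $B$ bits. The *transcript* $\Pi$ is the list of all states. This is the broadcast congested clique with $B$ bits per node.

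A network with depth $L$, width $m$ and $b$-bit activations has capacity $O(Lmb)$. The definition covers convolution, multi-head attention, graph transformers with edge biases, virtual nodes, and median or recurrent aggregators. It also covers edge states of any size that are updated from their endpoints, since each endpoint can recompute them. It does not cover updates along triangles, or encodings of the whole graph computed in advance.

## 4 Results

Throughout, $\varepsilon\in(0,1)$ is fixed. The log-likelihood ratio of an edge feature is $\ell(E_{ij})=2\nu^TE_{ij}/\zeta^2$. It has law $N(\lambda,2\lambda)$ on intra-edges and $N(-\lambda,2\lambda)$ on inter-edges.

### 4.1 Clean edge features

**Theorem 1.** *Suppose that $\lambda\ge(1+\varepsilon)\log d$. One graph attention layer with $w=\mu/\|\mu\|$ and $\Psi=\min\{\ell,(1+\varepsilon/2)\log d\}$ has accuracy $1-o(1)$.*

*Proof sketch.* All intra-edges of a typical node reach the cap, so they get equal weights. The inter-edges together have weight at most about $d$, which is negligible next to one capped edge. The layer therefore averages many features of the right class. Appendix B has the details.

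### 4.2 Noisy edge features

We first state the general lower bound. Let $P$ and $Q$ be laws on a measurable space with $\Lambda=dP/dQ\le M$. Under $\mathbf Q$, the entries $E_{ij}=E_{ji}$ are independent with law $Q$. Under $\mathbf P_C$, the entries inside the node set $C$ have law $P$ instead. There are no node features.

**Theorem 2.** *Let $C$ be a uniformly random set of $k\ge2$ nodes. For every network of capacity $B$,*
$$\mathbb E_C\,\mathrm{TV}\big(\mathbf P_C(\Pi\in\cdot),\,\mathbf Q(\Pi\in\cdot)\big)\le10k^4\left(\frac{MB^2}{n}\right)^{1/4}.$$

Thus even an observer who knows $C$ and reads every state cannot tell whether $C$ was planted. Taking $Q$ uniform on $\{0,1\}$ and $P$ concentrated on $1$ gives the following.

**Corollary 3.** *Suppose that a randomized broadcast congested clique protocol with $R$ rounds of $b$-bit messages distinguishes, with constant advantage, the undirected graph $G(n,1/2)$ from the same graph with a planted $k$-clique. Then $Rb=\Omega(\sqrt n/k^8)$.*

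*Proof sketch of Theorem 2.* We start from a sample of $\mathbf Q$ and plant the pairs of $C$ one at a time, without changing the transcript. To plant a pair $\{v,c\}$, we compensate inside a block $S\times H$ with $v\in S$ and $c\in H$. The other nodes of the block are helpers used for this pair only.

We take $|H|\gg MB$, so that $v$ has room to hide the planted entry. We take $|S|\gg|H|B$, so that the nodes of $H$ have too few bits to constrain a typical node of $S$. Then $v$ can propose its new entries by looking only at its own row, and the rest of the block can almost always absorb them.

It remains to show that earlier plantings do not cause later rejections. The proposals of different nodes are independent given the initial graph. Moreover, each proposal barely depends on what was planted earlier in its own row. So, as seen from one node of $C$, the process is close to one that plants only the star at that node. A planted star with random leaves is statistically invisible. Appendix C has the full proof.

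**Theorem 4.** *Consider the CSBM of Section 3.*

1. *If $\lambda\le(1-\varepsilon)\log d$, every network of capacity at most $d^{\varepsilon/5}$ has accuracy at most $\Phi(\|\mu\|/\sigma)+o(1)$.*
2. *If $\lambda\ge\varepsilon\log d$, an algorithm with running time $n^{O(1/\varepsilon)}$ has accuracy $1-o(1)$.*

*Proof sketch.* For part 1, the community of a random node is a planted set among the singletons of its class. By Theorem 2, the network treats its members as it treats singletons. For part 2, we discard edges with negative $\ell$ and list the cliques of a fixed size.

*Discussion of Theorems 1 and 4.* In this model the boundary between clean and noisy is $\lambda=\log d$, and it is the same for one attention layer as for all networks of capacity $d^{o(1)}$. Below the boundary, such networks gain nothing from depth or global attention. Part 2 shows that the information is present and can be extracted in polynomial time. The limitation comes from passing it through node states.

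## 5 Conclusion

We proved a lower bound for networks in which both endpoints see every edge feature. It gives a polynomial round lower bound for undirected planted clique. It also shows that, for small communities, one attention layer attains the threshold of the whole class of networks.

The exponents in Theorem 2 are probably not optimal. For a clique of polylogarithmic size we get $n^{1/2-o(1)}$ bits per node, while the trivial protocol uses $n$. Our range of $k$ is smaller than the directed range in [6], and it stops well short of $\sqrt n$. Finally, the proof needs many helpers for each planted pair, so it does not cover the two balanced communities of [8].

## Appendix A. Elementary results

We write $D$ for relative entropy and $I$ for mutual information. We use the chain rule, Pinsker's inequality and three standard facts [5, 12].

- *Shearer's inequality.* If $\beta$ is a product law and each coordinate lies in at most $r$ of the sets $T$, then $\sum_TD(\alpha_T\|\beta_T)\le rD(\alpha\|\beta)$.
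- *The variational inequality.* $\mathbb E_\alpha f\le D(\alpha\|\beta)+\log\mathbb E_\beta e^f$.
- If $\alpha$ is supported on $F$, then $D(\alpha\|\beta)\ge\log(1/\beta(F))$.

**Lemma A.1.** *If $0\le f\le M$ and $\mathbb E_\beta f=1$, then $(1-\mathbb E_\alpha f)_+\le\sqrt{2MD(\alpha\|\beta)}$.*

*Proof.* For $u\ge0$ we have $e^{-u}\le1-u+u^2/2$. Since $\mathbb E_\beta f^2\le M$, this gives $\log\mathbb E_\beta e^{t(1-f)}\le Mt^2/2$ for $t\ge0$. Apply the variational inequality and optimize over $t$. ∎

**Lemma A.2.** *Let $\bar\Lambda(a)=\frac1h\sum_{j=1}^h\Lambda(a_j)$. Every law $\alpha$ satisfies $\mathbb E_\alpha(\bar\Lambda-2)_+\le\frac Mh\big(D(\alpha\|Q^h)+1\big)$.*

*Proof.* On $[0,1]$ we have $e^u\le1+2u$, so $\mathbb E_Qe^{\Lambda/M}\le e^{2/M}$. Hence $\mathbb E_{Q^h}\exp\big(\frac hM(\bar\Lambda-2)_+\big)\le2$. Apply the variational inequality. ∎

**Lemma A.3.** *Let $a_1,\dots,a_N$ be independent with law $Q$, where $N\ge Mk^2$. For $j\le k$, let $\bar L$ be the average of $\prod_{i\in T}\Lambda(a_i)$ over all $j$-subsets $T$. Then $\mathbb E|\bar L-1|\le k\sqrt{2M/N}$.*

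*Proof.* We have $\mathbb E\bar L=1$. For independent uniform $j$-subsets $T,T'$,
$$\mathbb E\bar L^2\le\mathbb EM^{|T\cap T'|}\le\sum_{u=0}^j\binom ju(M-1)^u(j/N)^u\le e^{Mk^2/N}\le1+2Mk^2/N.$$
The claim follows by Cauchy–Schwarz. ∎

## Appendix B. Proofs for clean edge features

*Proof of Theorem 1.* Fix a node $i$ and put $T=(1+\varepsilon/2)\log d$. Its number $m$ of intra-edges tends to infinity in probability, and it is at most $d^{o(1)}$ with high probability. Each intra-edge has $\ell<T$ with probability at most
$$e^{-(\lambda-T)^2/(4\lambda)}\le d^{-\varepsilon^2/32}.$$
So, with high probability, all of them have weight $e^\Psi=d^{1+\varepsilon/2}$.

On an inter-edge, $\mathbb Ee^\ell=1$. By Markov's inequality, the inter-edges of $i$ have total weight at most $d^{1+\varepsilon/4}$ with high probability. Their attention coefficients then sum to at most $d^{-\varepsilon/4}$, and every coefficient is at most $1/m$.

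Given the classes and the entries, $y_i\sum_j\gamma_{ij}w^Tx_j$ is Gaussian. Its mean is at least $(1-2d^{-\varepsilon/4})\|\mu\|$ and its variance is at most $\sigma^2/m$. It is therefore positive with probability $1-o(1)$. ∎

## Appendix C. Proofs for noisy edge features

### C.1 Setup for Theorem 2

By conditioning on the seed, we assume that the network is deterministic.

We also assume that the alphabet is finite and that $Q$ has full support. Indeed, the network is described by finitely many functions of a row. Each can be approximated in measure by a function that depends only on a finite partition of the alphabet. The approximation also holds under $\mathbf P_C$, whose density is bounded, and passing to a partition preserves $\Lambda\le M$.

Call a row of node $i$ *consistent* with a transcript $\pi$ if, in every layer, it produces the state of $i$ in $\pi$ when given the earlier states in $\pi$. By induction on the layers,
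$$\Pi(E)=\pi\quad\Longleftrightarrow\quad\text{every row of $E$ is consistent with }\pi.\tag{1}$$

Each entry lies in two rows. Under $\mathbf Q$, Shearer's inequality therefore gives
$$\frac1n\sum_vI(E_v;\Pi)\le\frac2nI(E;\Pi)\le2B.\tag{2}$$

We may assume that the bound in Theorem 2 is less than $1$. Set
$$B'=2B+k,\qquad s=\Big\lfloor\frac n{2k^2}\Big\rfloor,\qquad\delta=\Big(\frac{MBB'}s\Big)^{1/4},\qquad h=\Big\lceil\frac{MB'}{\delta^2}\Big\rceil.$$
Then $s\ge n/(4k^2)$ and $B'\le2kB$. It follows that
$$\delta\le2k\Big(\frac{MB^2}n\Big)^{1/4}\le\frac1{40},\qquad\frac{MB'}h\le\delta^2,\qquad\frac{hB}s\le2\delta^2,\qquad h\le s.\tag{3}$$

### C.2 Moves that preserve the transcript

A *block* $(S,H,v,c)$ consists of disjoint node sets with $|S|=s$ and $|H|=h$, and nodes $v\in S$ and $c\in H$. Its entries are those in $S\times H$. We call $(E_{vj})_{j\in H}$ the *segment* and $c$ the *mark*.

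Fix an array $E$ with transcript $\pi$. Let $F$ be the set of segments that keep row $v$ consistent with $\pi$, with the rest of that row held fixed. Define
$$\rho=Q^H(\cdot\mid F),\qquad\Delta=\log\frac1{Q^H(F)}=D(\rho\|Q^H).$$

A *proposal* is a new segment $a'$, of one of two types.

- A *plain* proposal is drawn from $\rho$.
- For a *planting* proposal, let $r=\mathbb E_\rho\Lambda(a'_c)$. With probability $\min(1,r)$, draw $a'$ from the law $\rho(a')\Lambda(a'_c)/r$. Otherwise draw it from $\rho$ and raise a *flag*.

For a planting proposal,
$$\Pr(a',\text{no flag})\le\rho(a')\Lambda(a'_c),\qquad\Pr(a',\text{flag})\le\rho(a').\tag{4}$$
Given $\pi$, a proposal looks only at row $v$.

Next, set the segment to a value $a$ and redraw the other entries of the block independently from $Q$. Let $Z(a)$ be the probability that all rows in $(S\setminus\{v\})\cup H$ are then consistent with $\pi$. Given $\pi$, the function $Z$ looks only at those rows.

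A plain or planting *move* has three steps. Let $a$ be the current segment, so that $Z(a)>0$.

1. Draw a proposal $a'$ of the given type. If it is flagged, the move fails.
2. Accept with probability $\min\{1,Z(a')/Z(a)\}$. Otherwise the move fails.
3. Set the segment to $a'$. Redraw the other entries of the block from $Q$, conditioned on consistency of the rows in $(S\setminus\{v\})\cup H$.

By (1), a successful move preserves the transcript.

**Lemma C.1 (Domination).** *Suppose that the input of a move has a sub-probability law at most $\mathbf Q(E)L(E)$, where $L$ depends only on entries outside the block. On success, the output has law at most $\mathbf Q(E)L(E)$ for a plain move, and at most $\mathbf Q(E)L(E)\Lambda(E_{vc})$ for a planting move.*

*Proof.* Fix the outside entries and $\pi$. Let $\omega$ be $L$ times the $\mathbf Q$-probability of the outside entries. The input mass with transcript $\pi$ and segment $a\in F$ is at most $\omega Q^H(a)Z(a)$.

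Consider an output with transcript $\pi$, segment $a'$ and remaining block entries $W$. Write $Q(W)$ for the product probability of $W$. For a planting move, (4) bounds the mass of this output by
$$\sum_{a\in F:\,Z(a)>0}\omega Q^H(a)Z(a)\cdot\rho(a')\Lambda(a'_c)\cdot\frac{Z(a')}{Z(a)}\cdot\frac{Q(W)}{Z(a')}\le\omega\,Q^H(a')Q(W)\Lambda(a'_c).$$
For a plain move, omit $\Lambda$. ∎

A *row chain* is specified by a node $v$, disjoint $h$-sets $H_1,\dots,H_g$ that avoid $v$, marks $c_j\in H_j$, and a type for each step. It starts from the row $E_v$ and keeps $\pi=\Pi(E)$ fixed. Step $j$ draws a proposal on $H_j$ from the current row and writes it into the row. The chain ignores flags and all other rows. Let $\Delta_j$ be the value of $\Delta$ at step $j$.

In the next three lemmas, $E\sim\mathbf Q$. The nodes, sets and marks are chosen uniformly at random, independently of $E$.

**Lemma C.2 (Rows keep their entropy).** *For any choice of types, $\mathbb E\Delta_j\le2B+j-1$.*

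*Proof.* Fix $v$, the sets and the marks, and condition on $\Pi=\pi$. Let $\alpha_j$ be the law of the row after $j$ steps. Let $\beta_j$ be the product law with factor $(P+Q)/2$ at $c_1,\dots,c_j$ and factor $Q$ elsewhere.

Outside $H_j$, the laws $\alpha_{j-1}$ and $\alpha_j$ have the same marginal, and so do $\beta_{j-1}$ and $\beta_j$. Let $D_0$ be the relative entropy between these two marginals. Before step $j$ the segment lies in $F$, so the chain rule gives
$$D(\alpha_{j-1}\|\beta_{j-1})\ge D_0+\mathbb E\Delta_j.$$
A proposal of either type has law at most $(1+\Lambda(a'_{c_j}))\rho(a')$. Hence
$$D(\alpha_j\|\beta_j)\le D_0+\mathbb E\Delta_j+\log2.$$
By induction, $\mathbb E\Delta_j\le D(\alpha_0\|\beta_0)+j-1$. The average of $D(\alpha_0\|\beta_0)$ over $\pi$ is $I(E_v;\Pi)$. Now average over $v$ and use (2). ∎

**Lemma C.3 (One move).** *A move of either type applied to $E$ fails with probability at most $7\delta$.*

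*Proof.* Fix $S$, $H$ and the entries outside the block. Let $X_\pi$ be the set of block values that give transcript $\pi$. Let $Y_\pi\supseteq X_\pi$ be the set of block values that make all rows in $S$ consistent with $\pi$. We consider only transcripts with $X_\pi\ne\emptyset$.

A block value lies in $Y_\pi$ for at most $2^{hB}$ such transcripts. Indeed, all rows outside $H$ are then consistent with $\pi$, so the states of the nodes in $H$ determine $\pi$ layer by layer. Jensen's inequality gives
$$\mathbb E\log\frac{Q(Y_\Pi)}{Q(X_\Pi)}\le\log\sum_\pi Q(Y_\pi)\le hB.\tag{5}$$

Given $\Pi=\pi$, the block has law $\tau=Q(\cdot\mid X_\pi)$. The law $Q(\cdot\mid Y_\pi)$ is the product over $v\in S$ of the proposal laws $\rho=\rho_v$. So the left side of (5) equals $\mathbb E\,D(\tau\|\bigotimes_v\rho_v)$. Let $\tau_v$ be the marginal of $\tau$ on the segment of $v$. For uniform $v\in S$, Shearer's inequality and (3) give
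$$\mathbb E\,D(\tau_v\|\rho_v)\le hB/s\le2\delta^2.\tag{6}$$

Now $\tau_v(a)$ is proportional to $\rho(a)Z(a)$. So the probability that a plain move starts at $a$, proposes $a'$ and rejects is
$$\eta(a,a')=\big(\tau_v(a)\rho(a')-\rho(a)\tau_v(a')\big)_+.$$
Its total mass is $\|\eta\|=\mathrm{TV}(\tau_v\otimes\rho,\rho\otimes\tau_v)\le2\,\mathrm{TV}(\tau_v,\rho)$. Pinsker's inequality and (6) give $\mathbb E\|\eta\|\le2\delta$. This settles the plain move.

For a planting move, note that neither $\rho$ nor $\eta$ depends on the mark. The flag has probability $(1-r)_+$. By Lemma A.1 and Shearer's inequality, its average over $c\in H$ is at most $\sqrt{2M\Delta/h}$. By Lemma C.2 and (3), the expectation of this is at most $\sqrt2\,\delta$.

By (4), a rejection has probability at most $\sum_{a,a'}\eta(a,a')\Lambda(a'_c)$. Since $\sum_a\eta(a,a')\le\rho(a')$, the average over $c$ is at most
$$2\|\eta\|+\mathbb E_\rho(\bar\Lambda-2)_+\le2\|\eta\|+\frac Mh(\Delta+1),$$
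by Lemma A.2. This has expectation at most $4\delta+\delta^2$. The two contributions total less than $7\delta$. ∎

### C.3 A proposal forgets earlier plantings

**Lemma C.4.** *Let $g\le k$, and let $O$ be the proposal at step $g$ of a row chain, together with its flag. Compare the chain in which all steps plant with the chain in which only step $g$ plants. Given $E$, $v$, the sets and the marks, the two laws of $O$ have expected total variation distance at most $3(g-1)\delta$.*

*Proof.* Let chain $j$ be plain at steps $1,\dots,j-1$ and planting at steps $j,\dots,g$. It suffices to bound the distance between chains $j$ and $j+1$ by $3\delta$, for each $j<g$.

Condition on $E$, $v$, the sets, the marks other than $c_j$, and the first $j-1$ proposals. These proposals have the same law in both chains, so revealing them can only increase the expected distance. The mark $c=c_j$ is still uniform in $H_j$.

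Let $A$ be the segment proposed at step $j$. All information quantities below refer to chain $j+1$, under this conditioning. In that chain $A\sim\rho$, and the joint law of $(A,O)$ does not depend on $c$.

In chain $j$, the law of $A$ has density $f_c(A_c)$ with respect to $\rho$, where $0\le f_c\le2M$. The conditional law of $O$ given $A$ is the same in both chains. By Lemma A.1, the distance between the two laws of $O$ is
$$\mathbb E\big(1-\mathbb E[f_c(A_c)\mid O]\big)_+\le\sqrt{4M\,I(A_c;O)}.\tag{7}$$

Shearer's inequality gives
$$\sum_{c\in H_j}I(A_c;O)\le\sum_{c\in H_j}\mathbb E\,D(\mathrm{Law}(A_c\mid O)\|Q)\le\mathbb E\,D(\mathrm{Law}(A\mid O)\|Q^{H_j})=\Delta_j+I(A;O).$$

To bound $I(A;O)$, consider the probability law that gives mass $\frac12Q^{H_g}(a)\Lambda(a_{c_g})$ to $(a,\text{no flag})$ and mass $\frac12Q^{H_g}(a)$ to $(a,\text{flag})$. Given everything before step $g$, the density of $O$ with respect to this fixed law is at most $2e^{\Delta_g}$, by (4). Hence $I(A;O)\le\mathbb E\Delta_g+1$.

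Now remove the conditioning. By Lemma C.2, the expectation of $\sum_cI(A_c;O)$ is at most $2B'$. So the average of (7) is at most $\sqrt{8MB'/h}\le3\delta$. ∎

### C.4 Proof of Theorem 2

**The blocks.** Choose distinct nodes $c_1,\dots,c_k$ and put $C=\{c_1,\dots,c_k\}$. For each $g<l$, choose a block
$$(S_{gl},H_{gl},c_l,c_g).$$
Its other nodes are its *helpers*. Helpers lie outside $C$, and different blocks have disjoint helpers. This uses at most $k^2s\le n/2$ nodes. Choose the whole layout uniformly at random, independently of the initial array $E\sim\mathbf Q$. Different blocks have no entry in common.

**The main process.** Apply planting moves to the blocks $(g,l)$ in lexicographic order, and stop at the first failure. *Phase $g$* consists of the moves $(g,l)$ with $l>g$.

Fix the layout. By Lemma C.1, the law of the final array on success is at most $\mathbf P_C$. Its transcript is $\Pi(E)$. So, for every $\pi$,
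$$\Pr(\text{success},\ \Pi(E)=\pi)\le\min\{\mathbf P_C(\Pi=\pi),\mathbf Q(\Pi=\pi)\}.$$
Summing over $\pi$ shows that the distance in Theorem 2 is at most the failure probability. We will show that the overall failure probability is at most $5k^3\delta$. By (3), this proves the theorem.

**Drawing the proposals in advance.** Before move $(g,l)$, row $c_l$ has been changed only by the moves $(1,l),\dots,(g-1,l)$. The proposals of $c_l$ therefore follow a row chain on $H_{1l},H_{2l},\dots$. We may draw these chains in advance. They are independent for different $l$, given $E$ and the layout. Let $O_{gl}$ be the proposal and flag for move $(g,l)$.

Suppose that the process reaches phase $g$. The blocks $(g,l)$ and the rows of their helpers still have their initial values. Row $c_g$ is determined by $E$ and its own proposals. Steps 2 and 3 of the moves in this phase look only at the helpers' rows and at row $c_g$.

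Consequently, the conditional probability of a failure in phase $g$ is a function
$$\varphi_g\big(E,\ \text{layout},\ (O_{jg})_{j<g},\ (O_{gl})_{l>g}\big)\in[0,1].$$
We define it whether or not the phase is reached, by running the phase on just these rows. The main process fails with probability at most $\sum_g\mathbb E\varphi_g$.

**A comparison process.** Fix $g$. Starting from the same $E$ and layout, perform the following moves, and stop at the first failure.

1. Plain moves on the blocks $(j,l)$ with $j<g<l$, in lexicographic order.
2. Planting moves on $(1,g),\dots,(g-1,g)$.
3. Planting moves on $(g,g+1),\dots,(g,k)$.

Again the proposals come from independent row chains that can be drawn in advance. Write $\mathbb E'$ for expectation in this process.

The chain of $c_g$ has the same law as in the main process. For $l>g$, the chain of $c_l$ now plants only at step $g$, and $\varphi_g$ uses only that step. By independence of the chains and Lemma C.4,
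$$\mathbb E\varphi_g\le\mathbb E'\varphi_g+3(g-1)(k-g)\delta\le\mathbb E'\varphi_g+k^2\delta.\tag{8}$$

If the comparison process reaches its third stage, it fails there with conditional probability given by the same function $\varphi_g$. If it does not, it has already failed. Therefore
$$\mathbb E'\varphi_g\le\Pr(\text{the comparison process fails}).\tag{9}$$

**The comparison process plants only a star.** Consider one of its moves. The pairs planted before it have the form $\{c_g,t\}$ with $t\in T$, where $T\subseteq C$ is disjoint from the current block. If $T\ne\emptyset$, then $c_g$ is one of the two distinguished nodes of that block.

By Lemma C.1, the law of the array $E'$ on reaching this move is at most
$$\mathbf Q(E')\prod_{t\in T}\Lambda(E'_{c_gt}).$$
Let $\psi\in[0,1]$ be the probability that the move fails from $E'$. It depends only on $E'$ and the current block.

Given that block, $T$ is a uniform subset of prescribed size among $N\ge n/2\ge k^2s$ nodes. Averaging over $T$ replaces the product by the variable $\bar L$ of Lemma A.3. By Lemmas C.3 and A.3, the first failure occurs at this move with probability at most
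$$\mathbb E_{\mathbf Q}[\psi\bar L]\le\mathbb E_{\mathbf Q}\psi+\mathbb E_{\mathbf Q}|\bar L-1|\le7\delta+\sqrt{2M/s}\le8\delta.$$

There are at most $k^2/2$ moves. With (8) and (9), this gives $\mathbb E\varphi_g\le5k^2\delta$. Summing over $g$ completes the proof. ∎

### C.5 Proof of Theorem 4

**Part 1.** Let $P$ and $Q$ be the laws of an entry inside and between communities. Put $T=(1-\varepsilon/2)\log d$. Under $P$, an edge with $\ell>T$ has probability at most $d^{-\varepsilon^2/16}$. Let $P'$ be $P$ conditioned on the complementary event. For large $d$,
$$\frac{dP'}{dQ}\le2\max\{1,e^T/q\}=2nd^{-\varepsilon/2}.$$

The number of singletons has mean $nd^{-o(1)}$. Changing one community index changes this number by at most $2$, so its variance is at most $2n$ by the Efron–Stein inequality [5]. The classes of the singletons are independent and uniform. Thus, with high probability, there are $nd^{-o(1)}$ singletons, and each class contains a $\frac12+o(1)$ fraction of them. Since communities are small, each class also contains a $\frac12+o(1)$ fraction of all nodes.

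Choose a uniform node $U$. Let $C$ be its community, and put $k=|C|$. Let $V$ consist of $C$ and all singletons of class $y_U$. With high probability, $2\le k\le d^{o(1)}$ and $|V|\ge nd^{-o(1)}$.

Condition on $k$, $V$, the communities outside $V$, all classes and node features, the seed, and all entries not inside $V$. By symmetry, $C$ is a uniform $k$-subset of $V$, and $U$ is uniform in $C$. The entries inside $V$ have law $\mathbf P_C$. The rows outside $V$ are fixed, so their states can be computed from earlier states. What remains is a network of capacity $B\le d^{\varepsilon/5}$ on $V$.

Replace $P$ by $P'$ and apply Theorem 2. The joint law of $(C,\Pi)$ is within
$$k^2d^{-\varepsilon^2/16}+10k^4\left(\frac{2nd^{-\varepsilon/2}B^2}{|V|}\right)^{1/4}=o(1)$$
of a product law in which $C$ is uniform. So, if $J$ is an independent uniform node of $V$, the outputs $\hat y$ satisfy
$$\Pr(\hat y_U=y_U)=\Pr(\hat y_J=y_J)+o(1).$$

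We have $k/|V|\to0$, and the two classes are balanced among all nodes and among singletons. Hence, given a typical sample of the model, $J$ is within $o(1)$ in total variation of a uniform singleton. Given the communities, the class of a singleton affects only its own feature. It can therefore be guessed with probability at most $\Phi(\|\mu\|/\sigma)$.

**Part 2.** Keep the edges with $\ell>0$. A pair inside a community is kept with probability at least $p/2$. Any other pair is kept with probability at most
$$qe^{-\lambda/4}\le d^{1-\varepsilon/4}/n\le n^{-\varepsilon/4}.$$
Let $r=\lceil16/\varepsilon\rceil$. Classify $i$ by the sign of $\sum_j\mu^Tx_j$, where $j$ ranges over the nodes that share a kept $r$-clique with $i$.

An $r$-set that meets $t\ge2$ communities has at least $(t-1)r/2$ pairs between communities. It is a kept clique with probability at most $n^{-2(t-1)}$. There are at most $n^{t-1+o(1)}$ such sets containing $i$. So, with high probability, every selected node lies in the community of $i$.

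Split the other nodes of that community into as many disjoint sets of size $r-1$ as possible. Each forms a kept clique with $i$, independently, with probability at least $(p/2)^{\binom r2}$. The number of selected nodes therefore tends to infinity in probability. Their features are independent of the selection given the classes, so the sign is correct with probability $1-o(1)$. ∎
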